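# Half the Hops: The Depth Cost of Consolidating Context into Parametric Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fact consolidated from context should remain usable in reasoning. We prove that writing facts into the feed-forward networks (FFNs) of a Transformer can halve its reasoning depth. For every $L$, we construct dense and mixture-of-experts (MoE) Transformers with $L$ layers that follow chains of $2L$ contextual and pretrained facts. After context removal, a small FFN expansion recovers every chain of at most $L$ facts. Recovering any constant fraction of the gain at length $L+1$ requires an update as large as the pretrained FFN, up to logarithmic factors. This holds even when the context has polylogarithmic length and attention is retrained. Placing the same small expansion *before* each FFN restores all $2L$ hops. These results follow from an exact placement law: a small update supports a chain if and only if the order of its old and new facts is a subsequence of the order in which the model consults frozen and written memory.

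## 1 Introduction

A memory is most useful when it combines with what was already known. Theories of biological consolidation therefore treat integration with prior knowledge as a central problem (McClelland et al., 1995). Language models face the same problem. A new fact may lead to a pretrained fact, which leads back to another new one.

Zhang et al. (2026) formulate *memory consolidation* as recovering the benefit of a context after it has been removed. Their method, Cortex, changes only FFNs, through low-rank increments (Synaptic) or added channels (Structural). They prove that a fixed expansion can match the context-conditioned model on a finite set of states, using one channel per state. This leaves open whether an update comparable in size to the *context* can reproduce its benefit on all queries.

We show that the answer can be no at every depth, and we identify the exact loss. Within one block, attention reads the context and the FFN *then* reads pretrained memory. An FFN update reads new and old memory *simultaneously*. The difficulty is to show that no training procedure can compensate. An update is chosen with full knowledge of both sets of facts, so it can store shortcuts, recode the residual stream, and reuse every layer.

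The analysis addresses three questions. **1)** *What must survive consolidation?* We study chains that mix old and new facts. **2)** *Where is memory written?* We describe a placement by the order of its memory accesses. **3)** *How is the update obtained?* We allow any procedure and bound only the size of its result.

Our **contributions** are:

**1)** We characterize which chains each placement supports (Theorem 1).

**2)** We separate context from FFN consolidation at every depth, with an exact hop threshold and a size bound that is tight up to logarithms (Theorem 2). To our knowledge, this is the first such separation for deep models. It uses no complexity assumption.

**3)** We prove the required pointer-chasing lower bound for advice that depends on both sets of facts and is far longer than the context (Appendix A).

## 2 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. A block applies
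$$v\leftarrow v+\mathrm{Attn}(\mathrm{Norm}(v)),\qquad v\leftarrow v+\mathrm{FFN}(\mathrm{Norm}(v)),$$
with causal softmax attention, RMS normalization, and
$$\mathrm{FFN}(u)=W_{\rm down}\big[(W_{\rm up}u)\odot\mathrm{ReLU}(W_{\rm gate}u+b_{\rm gate})\big].$$
In an MoE, a frozen linear router selects one such expert. The residual dimension is $d$, the total FFN width is $d_{\rm ff}$, and $N=3d\,d_{\rm ff}$ counts FFN weights per layer.

**Precision.** Trainable parameters lie on a $p$-bit fixed-point grid. The residual stream is rounded to this grid, as are the outputs of attention, of the existing FFN, and of each added branch.

**Admissible updates.** An update may combine the following changes across all layers:

- Structural channels added in parallel with the FFN, either shared or expert-specific in an MoE;
- Synaptic low-rank increments to the gate, up, and down matrices;
- arbitrary replacements of attention matrices.

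In the dense model only, a Synaptic update may change each gate row by at most one tenth of its norm.

**Evaluation.** Following Zhang et al., the consolidation rate (CR) is the accuracy gained by the context-free updated model, divided by the accuracy gained by supplying the context.

## 3 A Model of Consolidated Computation

### 3.1 What to Consolidate: Mixed Chains

A *pattern* is a word $\pi=\pi_1\cdots\pi_h$ over $\{\mathsf F,\mathsf W\}$. The letter $\mathsf F$ denotes a frozen, pretrained fact, and $\mathsf W$ a contextual fact to be written. We exclude consecutive $\mathsf W$'s, since such hops can be merged in advance.

Fix a finite set $\Pi$ of patterns of total length $H$, and integers $G,R,K\ge2$ and $n\ge K$. Each pattern has its own levels $1,\dots,h+1$ of entities. Level $t$ has $n$ entities if $\pi_t=\mathsf W$. Every other level, including the last, has $K$. All facts are independent and uniform:

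- If $\pi_t=\mathsf W$, the context specifies a map $B_t$ from level $t$ to level $t+1$.
- If $\pi_t=\mathsf F$, the backbone has a *record* $j=(g,e)$ for each topic $g\in[G]$ and entity $e$ of level $t$. It stores entities $A_j(1),\dots,A_j(R)$ of level $t+1$, one per relation.

A query $q=(g,\rho,x_1)$ consists of a uniform topic, relation, and first-level entity. Its answer is $x_{h+1}$, where
$$x_{t+1}=\begin{cases}A_{(g,x_t)}(\rho)&\text{if }\pi_t=\mathsf F,\\ B_t(x_t)&\text{if }\pi_t=\mathsf W.\end{cases}$$
We write $\mathrm{Acc}_\pi$ for accuracy on these queries. The context contains at most $Hn$ facts, regardless of $G$.

### 3.2 Where to Consolidate: Schedules

A *schedule* is a word $s=s_1\cdots s_D$ over $\{\mathsf F,\mathsf W,\mathsf P\}$. An $\mathsf F$ stage reads frozen memory, a $\mathsf W$ stage reads written memory, and a $\mathsf P$ stage reads both in parallel. A pattern *fits* $s$ if there are stages $i_1<\dots<i_h$ with $s_{i_t}\in\{\pi_t,\mathsf P\}$ for every $t$.

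An $L$-layer model with context has schedule $(\mathsf{WF})^L$. After FFN consolidation, it has schedule $\mathsf P^L$.

### 3.3 How to Write: Arbitrary Updates of Bounded Size

An *$(S,c,\tau)$-student* has a set $\mathcal Z$ of at most $2^S$ updates. Each $z\in\mathcal Z$ determines a global string $z_0\in\{0,1\}^{\tau cR}$ and a local bit string $z_j$ for each record, with $\sum_j|z_j|\le S$. The global string models small components such as attention. Local strings model changes inside the pretrained FFN.

The student has a $c$-bit state, whose initial value $\sigma_0$ is a function of $(q,z_0)$. Stage $i$ proceeds as follows.

1. It *addresses* at most $\tau_i$ records, chosen as a function of $(\sigma_{i-1},z_0)$. A $\mathsf W$ stage addresses none.
2. Each addressed record $j$ returns $c$ bits, as a function of $(\sigma_{i-1},z_0,j,A_j)$. In a $\mathsf P$ stage it may also use $z_j$.
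3. In a $\mathsf W$ or $\mathsf P$ stage, a *write module* returns $c$ bits, as a function of $\sigma_{i-1}$, the entire update $z$, and the entire context $B$.
4. The state $\sigma_i$ is a function of $\sigma_{i-1}$, $z_0$, and the returned strings.

The output is a function of $(\sigma_D,z_0)$ and is either a last-level entity or a failure symbol. We require $\tau\ge\max\{D,\,1+\sum_i\tau_i\}$. The set $\mathcal Z$ and all these functions are arbitrary but fixed before the facts are drawn. The update $z$ is chosen afterwards.

## 4 Mixed-Chain Testbed

**Parameters.** Fix the depth $L$, a bound $T\ge1$ on query length, $\varepsilon\in(0,1)$, and a set $\Pi$ containing the pattern $\mathsf F$. Asymptotic constants may depend on these choices. For a large integer $b$, take $\log b\le p\le b$ and $2\le G\le e^{b/2000}$, and set
$$\tau=LT+1,\quad K=\lceil20H\tau/\varepsilon^2\rceil,\quad R=b^2,\quad c=6Tbp,\quad n=8cRK^3,$$
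$$m=\max\{2^{13},\lceil256\ln(G+2Hn)\rceil\},\qquad d=4m+2b+2.$$
Then $d\le3b$ for large $b$. Choose a grid containing the integers in $[-2m,2m]$.

**Tokens.** Give each topic and entity a code $\kappa\in\{\pm1\}^m$, with all pairwise inner products at most $m/8$. Such codes exist because there are at most $G+2Hn$ of them, and a random pair fails with probability at most $e^{-m/128}$.

Identify $\rho$ with a pair $(\rho',\rho'')\in[b]^2$. A residual vector has seven fields:

| Field | top | ent | rel′ | rel″ | src | dst | flag |
|---|---|---|---|---|---|---|---|
| Query token at entity $e$ | $\kappa_g$ | $\kappa_e$ | $\mathbf 1_{\rho'}$ | $\mathbf 1_{\rho''}$ | $0$ | $0$ | $(0,0)$ |
| Fact token $e\to e'$ | $0$ | $0$ | $0$ | $0$ | $\kappa_e$ | $\kappa_{e'}$ | $(1,1)$ |

Here $\mathbf 1_a$ is a standard basis vector of $\mathbb R^b$. The map $\mathrm{Norm}(v)=\sqrt{2m+2}\,v/\|v\|$, with $\mathrm{Norm}(0)=0$, fixes both kinds of token. Let $\chi(v)$ be the sum of the coordinates of $v^{\rm rel'}$.

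The context $C$ consists of one query token at a last-level entity, serving as an attention sink, followed by all fact tokens. The model outputs the entity whose code best matches the final ent field.

**Attention.** Each layer has one head. For a sufficiently large scale $\Lambda$, token $v$ gives token $w$ the score
$$\Lambda\Big[\langle v^{\rm ent},w^{\rm src}\rangle+\tfrac m2\big(\chi(v)+v^{\rm flag}_1\big)\chi(w)\Big].\tag{1}$$
The value of $w$ is $w^{\rm dst}-w^{\rm src}$, written to the ent field.

**Pretrained FFN.** Every layer stores every record. Record $j=(g,e)$ has a channel for each $(a,i)\in[b]\times[m]$, with
$$\text{gate}=\langle\kappa_g,u^{\rm top}\rangle+\langle\kappa_e,u^{\rm ent}\rangle+u^{\rm rel'}_a-2m,\qquad \text{up}=\sum_{a'\in[b]}\big(\kappa_{A_j(a,a')}-\kappa_e\big)_i\,u^{\rm rel''}_{a'}.\tag{2}$$
The channel writes to coordinate $i$ of ent. Put $w_j=(\kappa_g,\kappa_e,0,\dots,0)$. In the MoE version, each record is an expert and the router maximizes $\langle w_j,u\rangle$.

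**The elementary write.** For each contextual fact $e\to e'$, introduce one channel with
$$\text{gate}=\langle\kappa_e,u^{\rm ent}\rangle-(m-1)\chi(u),\qquad\text{up}=\chi(u),\tag{3}$$
whose down vector is $\kappa_{e'}-\kappa_e$ in the ent field.

## 5 Results

### 5.1 Placement and Reasoning Depth

**Theorem 1 (Placement law).** *Assume $c\ge\log(GK)$ and $n\ge8cRK^3$. If a pattern $\pi$ of length $h$ does not fit a schedule $s$, then every $(S,c,\tau)$-student with schedule $s$ satisfies*
$$\mathbb E_{A,B}\Big[\max_{z\in\mathcal Z}\mathrm{Acc}_\pi(z)\Big]\le5h\tau\Big(\frac{S}{GR}+\frac2K\Big).$$
*Conversely, if $\pi$ fits $s$, then arranging the testbed modules (2) and (3) according to $s$ gives accuracy one.*

**Theorem 2 (Consolidation halves reasoning depth).** *There is $\gamma>0$, depending only on $L,T,\varepsilon,\Pi$, such that the following holds for all large $b$. For either testbed backbone, the context has $|C|=O(pd^3)$ tokens, and with probability at least $1-\varepsilon$ over the facts:*

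**(a)** *With context, the model has accuracy one on every pattern in $\Pi$ that fits $(\mathsf{WF})^L$. Without context, it has accuracy zero on every pattern containing $\mathsf W$.*

**(b)** *A Structural update of width at most $|C|$ has accuracy one on every pattern in $\Pi$ of length at most $L$.*

**(c)** *Every admissible update with at most*
$$\frac{\gamma N}{p\log N}$$
*parameters has accuracy at most $\varepsilon$ on every pattern in $\Pi$ of length greater than $L$. The same holds for any other fixed encoding of the query in $T$ tokens and any other fixed readout.*

**(d)** *The channels of (b), placed in a residual sublayer before each FFN, have accuracy one on every pattern in $\Pi$ that fits $(\mathsf{WF})^L$.*

**(e)** *If $L\ge2$, a Structural update of width at most $d_{\rm ff}+|C|$ has accuracy one on all of $\Pi$.*

*The updates in (b) and (d) leave all purely pretrained queries unchanged.*

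**One additional hop changes the cost from context size to model size.** Let $\Pi$ consist of the nonempty suffixes of $(\mathsf{WF})^L$. For lengths $2\le h\le2L$, CR equals accuracy, and Theorem 2 gives:

| Memory | CR for $h\le L$ | CR for $L<h\le2L$ |
|---|---|---|
| Context | $1$ | $1$ |
| Channels (3) inside each FFN | $1$ | $0$ |
| Any admissible update within the budget in (c) | up to $1$ | $\le\varepsilon$ |
| Channels (3) before each FFN | $1$ | $1$ |

For $G=\lfloor e^{b/2000}\rfloor$, both the context and the elementary write have size polylogarithmic in $N$. Serial and parallel placement then differ by a stretched-exponential factor. Part (e) shows that (c) is tight up to a factor $O(p\log N)$.

### 5.2 Analysis

The following consequences use Theorem 1, with $K$ and $n$ chosen for the relevant $\tau$ and $c$.

**RQ1: Better supervision cannot close the gap.** The maximum in Theorem 1 covers every rehearsal set, loss, replay rule, and optimizer. The write module may itself be an arbitrarily deep network and may retain the original context.

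**RQ2: A final-layer write already fails at two hops.** Corollary A.3 of Zhang et al. interpolates finitely many teacher states by expanding the last FFN. Its schedule is $\mathsf F^{L-1}\mathsf P$, which $\mathsf{WF}$ does not fit. Extending that guarantee to a constant fraction of two-hop queries therefore requires a nearly model-sized update. More generally, writing into $w$ layers supports at most $w$ contextual hops.

**RQ3: Additional computation must be serial.** Using $t$ forward passes gives schedule $\mathsf P^{tL}$, with the key–value cache included in the state. A chain of length $h$ thus needs $tL\ge h$. In one pass, matching the $L$-layer teacher needs $2L$ layers, and $2L$ suffice.

**RQ4: The advantage of context comes from its position.** Suppose attention and the FFN run in parallel. A context-conditioned model is then a $\mathsf P^L$ student whose update is the cached context representation. For large $G$, it too is limited to $L$ hops.

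## 6 Related Work

**From context to weights.** Dherin et al. (2025) and Goldwaser et al. (2025) reproduce a context through updates that depend on the query. Zhang et al. (2026) obtain one update for a finite set of states. We determine when one small update can serve an entire family of compositional queries.

**Update placement.** Serial adapters are due to Houlsby et al. (2019), and He et al. (2022) compare serial and parallel forms empirically. Gupta et al. (2026) separate prefixes from low-rank attention updates in one layer. Our lower bound lets all layers cooperate.

**Multi-hop knowledge.** Edited facts often fail to propagate (Cohen et al., 2024). The idea that successive facts must be available in the right layer order appears in Biran et al. (2024), Balesni et al. (2024), and Shi (2026). Theorem 1 makes it an exact criterion that allows for precomputed shortcuts.

**Communication with advice.** Classical pointer-chasing bounds use independent inputs (Nisan and Wigderson, 1993), and Chen et al. (2024) prove depth bounds for composing functions given in a prompt. Here the update depends on both sets of facts, as in the multiphase game of Pătraşcu (2010). Ko and Weinstein (2020) analyze a restricted version of that game and explain why such advice defeats standard arguments. We exploit the fact that a query addresses few records. We borrow the random hidden set from De, Trevisan, and Tulsiani (2010), and use moments in the spirit of Impagliazzo and Kabanets (2010).

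## 7 Conclusion and Future Work

An FFN update can reproduce every contextual fact, preserve pretrained answers, and still lose half of the teacher's reasoning depth. The placement law identifies which chains are lost and which placements recover them.

The separation uses constructed backbones whose FFNs are much wider than their residual streams and whose contexts exceed the capacity of one state. It rules out a general guarantee for FFN consolidation, but does not establish the cause of portability losses in any particular trained model. We leave open dense bias-free FFNs, unrestricted Synaptic changes to dense gates, and facts stored in superposition.

## Appendix A. The placement lower bound

Fix a pattern $\pi$ and a student. We repeatedly use the following consequence of Jensen's inequality. If each of at most $2^S$ random variables satisfies $\mathbb E\,2^{Y_z}\le2^\mu$, then
$$\mathbb E\max_zY_z\le\log\sum_z\mathbb E\,2^{Y_z}\le S+\mu.\tag{4}$$

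### A.1 A correct answer requires a shortcut

Treat an output $y$ as an extra stage $D+1$ of type $\mathsf F$ that addresses $(g,y)$ and receives nothing. A run then addresses at most $\tau$ pairs.

Call level $t$ *addressable* if $\pi_t=\mathsf F$ or $t=h+1$. For such a level, let $f_t$ be the first stage that addresses $(g,x_t)$, or $\infty$ if there is none. Put $f_0=0$. Let $\nu(i)$ be the first stage strictly after $i$ of type $\mathsf W$ or $\mathsf P$, or $\infty$ if there is none.

For each $t$ with $\pi_t=\mathsf F$, define the *shortcut event*
$$E_t=\begin{cases}\{f_{t+1}<\infty,\ f_{t+1}\le f_t\}&\text{if level }t+1\text{ is addressable},\\ \{f_{t+2}<\infty,\ f_{t+2}\le\nu(f_t)\}&\text{if }\pi_{t+1}=\mathsf W.\end{cases}$$
If $\pi_1=\mathsf W$, also define $E_0$ by the second formula. There are at most $h$ shortcut events.

**Proposition A.1.** *If a run is correct and no shortcut event occurs, then $\pi$ fits $s$.*

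*Proof.* Correctness gives $f_{h+1}=D+1$. Work backwards through the levels. The failure of $E_t$ gives either $f_t<f_{t+1}$ or $f_t<\nu(f_t)<f_{t+2}$, so all these stages are finite. Assign hop $t$ to stage $f_t$ if $\pi_t=\mathsf F$, and to stage $\nu(f_{t-1})$ otherwise. The assigned stages increase strictly, are at most $D$, and have the required types. ∎

### A.2 Short descriptions cannot predict the context

A *predictor* $\Gamma$ consists of a set $I\subseteq[R]$ and, for each $\rho\in I$, a map $\Gamma_\rho$ from $[n]^R$ to subsets of $[K]$ of size at most $\tau$. For $B:[n]\to[K]$ and $a\in[n]^R$, put
$$\mathrm{hit}_\Gamma(a)=\#\{\rho\in I:B(a_\rho)\in\Gamma_\rho(a)\}.$$

**Proposition A.2.** *Fix a family of at most $2^{7\tau cR}$ predictors. With probability at least $1-K^{-2}$ over uniform $B$, every member satisfies*
$$\mathbb E_a\,2^{\mathrm{hit}_\Gamma(a)}\le2^{R/K^2+3\tau|I|/K},\tag{5}$$
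*where $a$ is uniform on $[n]^R$.*

*Proof.* Fix $\Gamma$ and call the left side $Y(B)$. Put $\ell=8\tau cK^2$, so that $\ell R/n\le\tau/K$. For independent uniform $a^1,\dots,a^\ell$,
$$\mathbb E_BY^\ell=\mathbb E_{a^1,\dots,a^\ell}\,\mathbb E_B\,2^{\sum_k\mathrm{hit}_\Gamma(a^k)}.$$
Order the $\ell|I|$ points $a^k_\rho$, and let $V$ count those equal to an earlier point. Given all the $a^k$, the lists $\Gamma_\rho(a^k)$ are fixed, and the values of $B$ at first occurrences are independent. Each is a hit with probability at most $\tau/K$. The inner expectation is therefore at most $2^V(1+\tau/K)^{\ell|I|}$.

Given the earlier points, each point is a repeat with probability at most $\ell R/n\le\tau/K$. Hence $\mathbb E\,2^V\le(1+\tau/K)^{\ell|I|}$, and
$$\mathbb E_BY^\ell\le(1+\tau/K)^{2\ell|I|}\le2^{3\tau\ell|I|/K}.$$
By Markov's inequality, (5) fails with probability at most $2^{-\ell R/K^2}=2^{-8\tau cR}$. A union bound leaves failure probability $2^{-\tau cR}\le2^{-2c}\le K^{-2}$. ∎

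### A.3 Shortcuts are rare for every update

**Proposition A.3.** *Every shortcut event $E_t$ satisfies*
$$\mathbb E_{A,B}\max_z\Pr_q[E_t]\le\frac{5\tau S}{GR}+\frac{10\tau}K.$$

*Proof.* First consider $E_0$, and condition on $A$, $g$, and $\rho$. Through the choice of addresses at stage $\nu(0)$, the run depends only on $(A,q,z_0)$. For fixed $z_0$, each start $x_1$ thus determines a list of at most $\tau$ second-level entities, independently of $B_1$. The event $E_0$ requires $B_1(x_1)$ to lie in this list.

These $n$ events are independent, so their number $Y$ satisfies $\mathbb E\,2^Y\le(1+\tau/K)^n\le2^{2\tau n/K}$. Apply (4) over the $2^{\tau cR}$ strings $z_0$, divide by $n$, and average over the conditioning. This gives the bound $\tau cR/n+2\tau/K\le3\tau/K$.

Now let $t\ge1$. The maximum of an average is at most the average of the maxima, so we may fix $x_1$. Let $X(z)$ count the pairs $(g,\rho)$ on which $E_t$ occurs. For a record $j=(g,e)$ of level $t$, define
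$$I_j=\{\rho:\text{the query }(g,\rho,x_1)\text{ has }x_t=e\}.$$
These sets depend only on facts at earlier levels, and $\sum_j|I_j|=GR$.

**Step 1: hide a random set of records.** Include each of the $GK$ records of level $t$ in a set $U$, independently with probability $\theta=1/(2\tau)$. Call a query *isolated* if $(g,x_t)\in U$ and its run addresses no other record of $U$. The run does not depend on $U$, so this has probability at least $\theta(1-\theta)^\tau\ge1/(4\tau)$.

Call $j$ *light* if $|z_j|\le R$. At most $S/R$ records are not light, and they account for at most $S$ queries. Let $X'(z)$ count the isolated queries on which $E_t$ occurs and $(g,x_t)$ is light. Then
$$\max_zX(z)\le S+4\tau\,\mathbb E_U\max_zX'(z).\tag{6}$$

Let $\mathcal R$ consist of $U$ and the contents of all records outside $U$. Given $\mathcal R$, the context $B$ and the records $(A_j)_{j\in U}$ are independent and uniform. We will show that, outside a set of contexts of conditional probability at most $K^{-2}$, every $z$ satisfies
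$$\mathbb E\big[2^{X'(z)}\mid\mathcal R,B\big]\le\prod_{j\in U}2^{R/K^2+3\tau|I_j|/K}.\tag{7}$$

**Step 2: level $t+1$ is addressable.** Fix $(\mathcal R,B,z)$. For $j=(g,e)\in U$ and $\rho\in I_j$, run the query until it first addresses a record of $U$, or until it ends. List the entities $y$ of level $t+1$ for which $(g,y)$ has been addressed, including at that last stage. This list has size at most $\tau$ and uses no hidden record.

If the query is isolated and $E_t$ occurs, the list contains $A_j(\rho)$. These entries are independent and uniform on $K$ values. The left side of (7) is therefore at most $\prod_{j\in U}(1+\tau/K)^{|I_j|}$, which proves (7) for every $B$.

**Step 3: the next hop is contextual.** Suppose $\pi_{t+1}=\mathsf W$. We construct a family of predictors that depends on $\mathcal R$ but not on $B$.

A *script* is a sequence of $2\tau$ strings of $c$ bits, enough to list every string returned during a run. Choose a record $j=(g,e)\in U$, a set $I\subseteq[R]$, a global string $z_0$, a local string $z_j$ of length at most $R$, and a script for each $\rho\in[R]$. For $\rho\in I$ and $a\in[n]^R$, simulate the query $(g,\rho,x_1)$ as follows.

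- Through the first stage that addresses $j$, take every returned string from the script, except that of $j$. Compute the string of $j$ using $a$ in place of $A_j$.
- Execute subsequent $\mathsf F$ stages according to the student's rules, using $a$ for $j$ and $\mathcal R$ for records outside $U$.
- Stop immediately after choosing addresses if they include a record of $U\setminus\{j\}$, or if this is the first $\mathsf W$ or $\mathsf P$ stage after $j$ was first addressed.

Let $\Gamma_\rho(a)$ list the entities $y$ of level $t+2$ for which $(g,y)$ was addressed. The number of predictors obtained in this way is at most
$$2^c\cdot2^R\cdot2^{\tau cR}\cdot2^{R+1}\cdot2^{2\tau cR}\le2^{7\tau cR}.$$
By Proposition A.2, all of them satisfy (5) for $B_{t+1}$, except with probability $K^{-2}$.

Fix such a context and any $z$. For each light $j\in U$, choose the predictor $\Gamma^j$ with $I=I_j$, the true $z_0$ and $z_j$, and the following scripts. Run the true student through its first stage that addresses $U$, or to the end if there is none. Record the strings returned by the write module and by records outside $U$, and pad with zeros.

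These scripts are determined by $(\mathcal R,B,z)$. This includes the last recorded stage, because **all modules in one stage read the same preceding state**. Thus $\Gamma^j$ does not depend on any hidden record.

For an isolated query, the simulation on $a=A_j$ reproduces the true addresses through stage $\nu(f_t)$, or through the whole run if $\nu(f_t)=\infty$. If $E_t$ occurs, then
$$x_{t+2}=B_{t+1}(A_j(\rho))\in\Gamma^j_\rho(A_j).$$
Consequently,
$$X'(z)\le\sum_{j\in U\text{ light}}\mathrm{hit}_{\Gamma^j}(A_j).$$
The summands are conditionally independent, so (5) gives (7).

**Step 4: maximize over updates.** Apply (4) to (7). On the exceptional contexts, use $X'(z)\le R|U|$. Since $\mathbb E|U|=\theta GK$ and $\mathbb E\sum_{j\in U}|I_j|=\theta GR$,
$$\mathbb E\max_zX'(z)\le S+\frac{2R}{K^2}\,\theta GK+\frac{3\tau}K\,\theta GR\le S+\frac{5\tau\theta\,GR}K.$$
Substituting into (6) gives $\mathbb E\max_zX(z)\le5\tau S+10\tau GR/K$. Divide by $GR$. ∎

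If $\pi$ does not fit $s$, Proposition A.1 forces a shortcut on every correct run. Summing Proposition A.3 over at most $h$ events proves the lower bound in Theorem 1.

## Appendix B. Realization in Transformers

### B.1 Exact constructions

**Proposition B.1.** *On a query token, the FFN (2) performs the next hop if it is $\mathsf F$ and otherwise outputs zero. The write (3), and attention with context, each do the same for $\mathsf W$. Context tokens never change.*

*Proof.* A gate in (2) equals one if its topic, entity, and index $a=\rho'$ all match. It is nonpositive otherwise, and negative on fact tokens. The active channels add $\kappa_{A_j(\rho)}-\kappa_e$. The MoE router selects the matching record whenever one exists. Similarly, a gate in (3) equals one at its source entity and is negative on all other query tokens.

In (1), a query token gives score $\Lambda m$ to its matching fact, if there is one. It gives $\Lambda m/2$ to query tokens and at most $\Lambda m/8$ to other facts. A fact token gives score $\Lambda m/2$ to the sink and zero to facts. The sink attends only to itself. Query tokens have value zero, so for large $\Lambda$ the rounded attention outputs are exactly as claimed. ∎

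Each stage therefore advances the chain by one hop whenever its type permits. This is greedy subsequence matching, which reaches the answer exactly when the pattern fits the schedule. This proves the converse in Theorem 1 and parts (a), (b), and (d) of Theorem 2. Without context or a write, the chain cannot pass a $\mathsf W$ hop. On purely pretrained queries, (3) never fires.

For (e), add (3) and a copy of (2) in which $\kappa_{A_j(\rho)}-\kappa_e$ is replaced by $\kappa_y-\kappa_{A_j(\rho)}$. Here $y$ is the final answer reached from record $j$ under relation $\rho$. The first $\mathsf F$ hop now jumps to the answer. Every pattern is $\mathsf W$ or begins with $\mathsf F$ or $\mathsf{WF}$, so two layers suffice.

### B.2 Admissible updates are students

**Proposition B.2.** *For any $u$ with $\|u\|^2\le2m+2$, at most one record satisfies $\langle w_j,u\rangle>1.78m$. After any admissible update of the dense model, the channels of all other records are inactive.*

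*Proof.* For distinct records, $\|w_j+w_{j'}\|^2\le4m+2(9m/8)=6.25m$. Hence
$$\langle w_j+w_{j'},u\rangle\le\sqrt{6.25m(2m+2)}<3.56m,$$
which proves the first claim. A gate row has norm $\sqrt{2m+1}$, so its updated preactivation is at most
$$\langle w_j,u\rangle+\sqrt{2m+2}+(2m+2)/10-2m.$$
For $m\ge2^{13}$, this is negative whenever $\langle w_j,u\rangle\le1.78m$. ∎

The proposition applies to every residual vector, including those produced by an updated model.

*Proof of Theorem 2(c).* An update with at most $Q$ parameters is a list of channels, rank-one terms, and attention matrices. Each item has at least $d$ parameters, and for large $b$ its type and location take at most $d$ bits. There are thus at most $2^S$ such updates, each with a description of at most $S=2pQ$ bits. Admissibility does not depend on the facts.

Let $z_0$ describe the new attention matrices. In the dense model, also include the length-$d$ vector of each rank-one term. Every rank there is at most $d$ when $Q<N/3$, so $z_0$ needs at most $16Ld^2p\le\tau cR$ bits. Let $z_j$ contain the remaining Synaptic entries belonging to the channels of $j$. In the MoE, let $z_j$ instead describe all changes inside expert $j$. Then $\sum_j|z_j|\le S$.

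Take $\sigma_{i-1}$ to be the residual stream at all $T$ positions just before the $i$th FFN, and $\sigma_L$ to be the final stream. At each position, address the record selected by Proposition B.2 or by the router. Its output depends only on the state, $z_0$, $j$, $A_j$, and $z_j$. The shared added channels form the write module. Residual addition and the next attention layer form the state transition.

States and returned strings use at most $2Tdp\le c$ bits, and each stage addresses at most $T$ records. This is an $(S,c,\tau)$-student with schedule $\mathsf P^L$, and the hypotheses of Theorem 1 hold for large $b$.

There are between $GK$ and $HGK$ records, each with $bm$ channels. Hence $N\le9HKm\cdot GR$ and $m=O(\log N)$. For sufficiently small $\gamma$, the budget $Q=\lfloor\gamma N/(p\log N)\rfloor$ gives
$$S\le\frac{\varepsilon^2GR}{10H\tau}.$$
No pattern longer than $L$ fits $\mathsf P^L$. Summing Theorem 1 over these patterns yields
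$$\mathbb E\sum_{\pi\in\Pi,\ |\pi|>L}\max_z\mathrm{Acc}_\pi(z)\le5H\tau\Big(\frac S{GR}+\frac2K\Big)\le\varepsilon^2.$$
Markov's inequality completes the proof. ∎

**Bias-free SwiGLU experts.** Parts (a) and (c) also hold for an MoE with these experts. The lower bound uses only the router to localize records. For (a), replace the bias $-2m$ by $-2m(\chi(u)+u_1^{\rm flag})$, which has the same value on every query and fact token. Then multiply the gates by a large $\lambda$ and divide the down matrix by $\lambda$. Since $\mathrm{SiLU}(\lambda x)/\lambda$ converges uniformly to $\mathrm{ReLU}(x)$, the rounded outputs are unchanged.
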